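# Federated Aggregation of Noisy Mallows Rankings: The Communication Cost of Beating Borda

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated rank aggregation (FRA), a server estimates a consensus ranking of $N$ items from one secure sum of messages sent by $L$ clients. Borda scoring uses one number per item, while the statistically optimal Kemeny rule uses one number per pair of items. We ask how many rankings short messages waste, and how many bits it takes to win them back. We answer this for Mallows samples whose scaling factor $\phi=\exp(-\beta)$ tends to one, at any rate, as $N\to\infty$.

Centralized recovery of the centroid has a sharp threshold at $M^*=8\beta^{-2}\ln N$ rankings. FRA has a second threshold, at $\frac32M^*$. Suppose that the clients hold $M\sim\kappa M^*$ rankings in total. For $\kappa>3/2$, a calibrated Borda protocol succeeds with $O(N\log(NM))$ bits per client. For $1<\kappa<3/2$, the necessary and sufficient message length is $N\min\{N,\sqrt L\}$, up to logarithmic factors. The lower bound allows arbitrary nonlinear and randomized encoders.

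When $\log L/\log N\to\infty$, we determine the whole trade-off. For $1<\kappa<3/2$, the optimal number of bits per client is
$$\Big(\frac3\kappa-2+o(1)\Big)\frac{N^2}{4}\log_2L .$$

## Introduction

Ballots, preferences and gene prioritizations are often held by parties that cannot disclose them. Sima, Rana and Milenkovic [1] introduced FRA for such data. Each client sends one masked message, the masks cancel, and the server decodes the sum. For fixed $\phi$ and a suitable number of clients, their Borda protocol recovers a Mallows centroid from $O(\log N)$ rankings with messages of nearly linear length. Their Lehmer protocol does the same for a restricted range of $\phi$.

A constant factor in the sample size matters most when preferences are weak, since many rankings are then needed. In this regime clients face a particular difficulty. The best evidence on the order of two neighbors in the centroid is their head-to-head tally, but a client with few rankings cannot tell which items are neighbors. It can report the tallies of many pairs, which is expensive, or a score for each item, which loses information. We show that no encoding escapes this choice.

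| Rankings, $M\sim\kappa M^*$ | Bits per client |
|---|---|
| $\kappa<1$ | no length suffices |
| $1<\kappa<3/2$ | $N\min\{N,\sqrt L\}$, up to factors polylogarithmic in $NM$ |
| $\kappa>3/2$ | $O(N\log(NM))$ |

There are four contributions.

**1.** We give a protocol with nearly linear messages for every $\kappa>3/2$ (Theorem 1). When $\beta N\to0$, the plain Borda count suffices.

**2.** We give a protocol for every $\kappa>1$, based on compressed pairwise tallies (Theorem 2).

**3.** We prove that every protocol with $\kappa<3/2$ needs $\Omega(N\min\{N,\sqrt L/\ln N\})$ bits per client (Theorem 3). This is the main result.

**4.** For superpolynomially many clients, we find the optimal message length, including its leading constant (Theorem 4).

After reviewing earlier work and fixing the model, we state the algorithms and theorems in the Main Results Section. All proofs are in the Supplement.

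## Related Works

**Federated rank aggregation.** As $\phi\to1$, the centralized Borda guarantee of [1] requires order $\beta^{-4}\ln^2(1/\beta)\ln N$ rankings. The Lehmer guarantees of [1, 2] assume $\phi+\phi^2<1+\phi^N$, which excludes this regime. The communication bounds of [1] concern those two protocols. We borrow two devices from [1]: quantizing Borda averages to expected positions, and sending histograms of low-order digits. Gossip protocols for Borda and Copeland consensus are analyzed in [3].

**The Mallows model.** Braverman and Mossel [4] locate items by their average positions before ordering them exactly, and our decoders follow that plan. Caragiannis, Procaccia and Shah [5] show that the Kemeny rule is sample-optimal and needs $\Theta(\log N)$ rankings for fixed $\phi$. Sample bounds for Borda's method appear in [6]. These works place no constraint on communication.

**Compiling votes.** The closest combinatorial question is compilation complexity [7, 8], the number of bits needed to summarize part of an electorate. It separates Borda from rules based on pairwise tallies, but it asks for the exact outcome of a given rule on every profile. We allow every rule, and require only statistical recovery on random data.

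**Estimation under communication constraints.** Lower bounds for secure frequency estimation are given in [9]. Bounding Fisher information by message length or mutual information is due to [10, 11], and Lemma 5 and the converse in Theorem 4 use that idea. Applied to individual messages, it cannot give our results, because one ranking fits in $\log_2N!$ bits. We apply it to partial sums, and use additivity to move between centroids. Entropy increments of sums are a classical tool [12], as is linear compression of a sum [13]. The constant $2/3$ comes from Hoeffding's decomposition of a pairwise comparison [14]. To our knowledge, its role as a barrier for all short secure messages is new.

## Preliminaries

A ranking $\pi\in\mathbb S_N$ places item $a\in[N]$ at position $\pi(a)$. Let $s_{ab}(\pi)=\operatorname{sgn}(\pi(b)-\pi(a))$. The *tally* of $(a,b)$ in a dataset is the sum of $s_{ab}$ over its rankings. The Kendall distance $K$ counts discordant pairs. We write $C$ for absolute constants, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

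**The Mallows Model.** The law with centroid $\sigma$ is
$$P_\sigma(\pi)\propto\phi^{K(\sigma,\pi)}\propto\exp\Big(\frac\beta2\sum_{\sigma(a)<\sigma(b)}s_{ab}(\pi)\Big).\tag{1}$$
Its normalizing constant does not depend on $\sigma$. A *block* is a set of items with consecutive positions in the centroid, and an *adjacent pair* is a block of size two. Let $F_i$ and $\mu_i$ be the distribution function and the mean of $\pi(\sigma^{-1}(i))$. They depend only on $i$, $N$ and $\phi$. Put $\rho=\tanh(\beta/2)$ and $u=\min\{N,1/\beta\}$.

**Protocols.** Client $\ell\in[L]$ holds a dataset $X_\ell$ of $m$ rankings. All $M=Lm$ rankings are independent with law $P_\sigma$, and $\phi$ is known. A protocol consists of a finite abelian group $G$, randomized encoders $f_\ell$ with values in $G$, and a decoder that sees only
$$S=\sum_{\ell=1}^Lf_\ell(X_\ell).$$
This is what the server learns when clients add masks that are uniform subject to summing to zero. The message length is $B=\log_2|G|$. Shared randomness is allowed.

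Throughout, $m$ and $L$ may depend on $N$, and
$$N\to\infty,\qquad\beta\to0,\qquad M/M^*\to\kappa\in(0,\infty),\qquad M^*=8\beta^{-2}\ln N.$$
A protocol *succeeds* if $\min_\sigma P_\sigma(\hat\sigma=\sigma)\to1$. It *fails* if the average of $P_\sigma(\hat\sigma=\sigma)$ over $\sigma$ tends to $0$. To prove failure, we may fix the shared randomness at its best value, so that the encoders are independent.

**Uniform rankings.** Sorting independent uniform variables $U_a\in[0,1]$ gives a uniform ranking, for which
$$s_{ab}=2(U_b-U_a)+r(U_a,U_b),\qquad r(x,y)=\operatorname{sgn}(y-x)-2(y-x).\tag{2}$$
The *residual* $r$ satisfies $|r|\le1$ and integrates to zero in each argument. Hence the residuals of distinct pairs are uncorrelated with one another and with every $U_c$. Since $E|U_b-U_a|=1/3$ and $E(U_b-U_a)^2=1/6$, the two terms in (2) have variances $2/3$ and $1/3$.

**Inequalities.** Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use the variational bound
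$$E_Pf\le\mathrm{KL}(P\|Q)+\ln E_Q\exp f.\tag{3}$$
We also use Marton's inequality [15]: a law $P$ and a product law $Q$ on $[0,1]^t$ have a coupling in which the expected number of differing coordinates is at most $\sqrt{t\,\mathrm{KL}(P\|Q)/2}$.

## Main Results: Samples versus Bits in FRA

### FRA via Calibrated Borda Scores

We first collect standard properties of the model. The tail bound in (d) is Theorem 1.1 of Bhatnagar and Peled [16].

**Lemma 1.** *Let $\pi\sim P_\sigma$.*

*(a) $P_\tau/P_\sigma=\exp(-\beta\sum s_{ab})$, where the sum is over pairs with $\sigma(a)<\sigma(b)$ and $\tau(a)>\tau(b)$. In particular, $|\ln(P_\tau/P_\sigma)|\le\beta K(\sigma,\tau)$.*

*(b) The relative order of a block has the Mallows law and is independent of the positions of all other items. If $\sigma(b)=\sigma(a)+1$, then $Es_{ab}=\rho$.*

*(c) If $\sigma(a)<\sigma(b)$, then $\rho\le Es_{ab}\le\beta(\sigma(b)-\sigma(a))$.*

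*(d) $\Pr(|\pi(a)-\sigma(a)|\ge t)\le2\phi^t$ and $\Pr(\pi(a)=x)\le3/u$.*

*(e) For $a\ne b$, the events $\{\pi(a)\le x\}$ and $\{\pi(b)\le x\}$ have nonpositive covariance.*

*(f) The Mallows law on $t$ items has divergence at most $\beta^2t^3/4$ from the uniform law.*

Transforming positions by $F_i$ produces the uniform variables of (2), even when the whole ranking is far from uniform.

**Lemma 2.** *Let $a\ne b$ have centroid positions within a bounded distance of $i$. Then $(F_i(\pi(a)),F_i(\pi(b)))$ converges in law to a pair of independent uniform variables, uniformly in $\sigma,i,a,b$.*

Given a dataset, let $\tilde\sigma(a)$ be the index $i$ for which $\mu_i$ is closest to the average position of $a$. This is the quantizer of [1].

**Lemma 3.** *There is an absolute constant $C_0$ such that, for large $N$, any $\lambda>0$ and a dataset of $n$ rankings,*
$$\Pr\Big(|\tilde\sigma(a)-\sigma(a)|>\frac{C_0}\beta\Big(\sqrt{\frac\lambda n}+\frac\lambda n\Big)\Big)\le2\exp(-\lambda).$$
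*In particular, if $n\ge M^*$, then $\max_a|\tilde\sigma(a)-\sigma(a)|\le d:=\lceil C_0\rceil$ with probability at least $1-2/N$.*

Clients do not know which $F_i$ to apply to an item. They therefore send a short wrapped histogram, from which the server evaluates the appropriate score.

> **Algorithm 1: FRA via Calibrated Borda Scores**
>
> 1. Fix a small $\varepsilon>0$. Let $h=\lceil\varepsilon u\rceil$ and $q=\lceil\varepsilon^{-2}\rceil$.
> 2. For each item $a$, each client sends the sum of its positions $\pi(a)$ and the histogram of the values $\lfloor\pi(a)/h\rfloor\bmod(2q+1)$. All entries are added modulo $NM+1$.
> 3. The server computes $\tilde\sigma$ from the position sums. It orders every pair with $|\tilde\sigma(a)-\tilde\sigma(b)|>2d$ according to $\tilde\sigma$.
> 4. Let $g_i(x)=F_i(jh)$, where $j\equiv\lfloor x/h\rfloor\pmod{2q+1}$ and $|j-\lfloor i/h\rfloor|\le q$. For each remaining pair $a<b$, the server takes $i=\tilde\sigma(a)$. It orders the pair by the totals of $g_i(\pi(a))$ and $g_i(\pi(b))$, which the histograms determine.
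> 5. **Return** the ranking consistent with these comparisons, if there is one.

**Theorem 1.** *If $\kappa>3/2$ and $\varepsilon=\varepsilon(\kappa)$ is small enough, Algorithm 1 succeeds with $B=O_\kappa(N\log(NM))$. If also $\beta N\to0$, sorting the position sums already succeeds.*

For $M$ polynomial in $N$, this length has optimal order, since the average probability of recovery is at most $2^B/N!$.

### FRA via Compressed Pairwise Tallies

By Lemma 3, a client can locate each item to within $O(\sqrt{L\ln N})$ positions. It may therefore discard the tallies of pairs that are clearly far apart.

> **Algorithm 2: FRA via Compressed Tallies**
>
> 1. Each client sends its position sums. If $L>N^2$, it also sends all its tallies modulo $2M+1$, and Steps 2–4 are skipped.
> 2. Let $\Delta=\lceil3C_0\sqrt{L\ln N}\rceil$, and let $p$ be the least prime above $\max\{N^2,2M\}$. Label the pairs $e$ by distinct elements $z_e\in\mathbb F_p$.
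> 3. Client $\ell$ computes $\tilde\sigma_\ell$ from its own data. For $e=(a,b)$ with $a<b$, let $y_{\ell,e}$ be its tally if $|\tilde\sigma_\ell(a)-\tilde\sigma_\ell(b)|\le6\Delta$, and $0$ otherwise. It sends $\sum_ez_e^jy_{\ell,e}\in\mathbb F_p$ for $0\le j<12\Delta N$.
> 4. The server solves for $(\sum_\ell y_{\ell,e})_e$, assuming that this vector is supported on pairs with $|\tilde\sigma(a)-\tilde\sigma(b)|\le10\Delta$.
> 5. The server orders pairs with $|\tilde\sigma(a)-\tilde\sigma(b)|>2d$ by $\tilde\sigma$, and the others by their total tallies. **Return** the resulting ranking.

**Theorem 2.** *If $\kappa>1$, Algorithm 2 succeeds with $B=O\big(N\min\{N,\sqrt{L\ln N}\}\log(NM)\big)$.*

### A Lower Bound for All Protocols

Split the rankings into batches $J$ of sizes $n_J$. Let $Z_J$ be a summary of batch $J$, computed with independent randomness. For a pair $e=(a,b)$, let $T_{J,e}$ be its tally in the batch divided by $\sqrt{n_J}$. Define
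$$\eta_J(\sigma,e)=\operatorname{Var}_\sigma\big(E_\sigma[T_{J,e}\mid Z_J]\big)\le1,\qquad\eta(\sigma,e)=\sum_J\frac{n_J}M\,\eta_J(\sigma,e).$$
Thus $\eta$ measures the share of the tally that the summaries retain. Retaining only a share $\eta_0$ raises the sample threshold by a factor $1/\eta_0$.

**Lemma 4.** *Fix $c>0$ and $0\le\eta_0<1/\kappa$, and let $\max_Jn_J\beta^2\to0$. Suppose that all but an $o(1)$ fraction of centroids $\sigma$ have at least $cN$ disjoint adjacent pairs $e$ with $\eta(\sigma,e)\le\eta_0$. Then every estimator based on $(Z_J)_J$ fails.*

The next lemma shows that a short summary retains almost nothing of the residuals in (2).

**Lemma 5.** *Let $I'_1,I''_1,\dots,I'_v,I''_v$ be disjoint sets of $w$ items each, and let $\mathcal P=\bigcup_iI'_i\times I''_i$. Let the $U^j_a$, $j\le n'$, be independent uniform variables. For $n\ge\max\{n',w^2\}$, put $R_{ab}=n^{-1/2}\sum_jr(U^j_a,U^j_b)$. If $Z$ takes at most $2^B$ values and $0<\theta\le1/2$, then*
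$$\frac1{|\mathcal P|}\sum_{(a,b)\in\mathcal P}\big\|E[R_{ab}\mid Z]\big\|_1\le\frac B{\theta|\mathcal P|}+2\theta.$$

Lemma 5 concerns typical nearby pairs, whereas Lemma 4 concerns adjacent pairs. A coalition of clients that pooled its data could narrow down the adjacent pairs and favor them. The main step of the proof shows that a sum of separately computed messages cannot do so.

**Theorem 3.** *If $\kappa<3/2$, every protocol with*
$$B=o\big(N\min\{N,\sqrt L/\ln N\}\big)$$
*fails. If $\kappa<1$, every estimator fails, even with access to all the rankings.*

**Remark 1.** Let $m=1$ and $\kappa>1$. Without masking, each client can send its ranking in $\lceil\log_2N!\rceil$ bits. With two secure sums, the server can broadcast $\tilde\sigma$ and request the $O(N)$ tallies used in Step 5 of Algorithm 2. Either change gives success with nearly linear messages. The barrier therefore comes from requiring both secure aggregation and a single round.

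### The Exact Trade-off for Many Clients

With many clients, every additional coordinate of the residual vector costs $\frac12\log_2L$ bits. Keeping a fraction $\alpha$ of these coordinates retains a share $(2+\alpha)/3$ of a typical tally, and this is optimal.

**Theorem 4.** *Let $\ln L/\ln N\to\infty$ and $1<\kappa<3/2$, and put*
$$B^*=\Big(\frac3\kappa-2\Big)\frac{N^2}4\log_2L.$$
*For every fixed $\varepsilon\in(0,1)$, some protocol with $B\le(1+\varepsilon)B^*$ succeeds, and every protocol with $B\le(1-\varepsilon)B^*$ fails.*

**Remark 2.** The decoder in Theorem 4 searches over all rankings. We leave open whether it can be made efficient, as well as the logarithmic gap between Theorems 2 and 3.

# Supplement

## Additional Proofs

### Proof of Lemma 1

(a) This follows from (1).

(b) In $\sigma$, an item outside a block precedes all of the block or follows all of it. Rearranging the block among the positions it occupies in $\pi$ therefore preserves the number of discordant pairs involving outside items. The probability (1) factorizes accordingly.

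(c) Exchanging the positions of a discordant pair lowers $K$ by at least one. Thus the odds of $s_{ab}=1$ are at least $\exp\beta$. Exchanging the labels $a,b$ moves the centroid by less than $2k$, where $k=\sigma(b)-\sigma(a)$. By (a), the odds are at most $\exp(2\beta k)$, so $Es_{ab}\le\tanh(\beta k)$.

(d) Exchanging the items in positions $x$ and $x+1$ changes $K$ by one. Hence consecutive values of $\Pr(\pi(a)=x)$ differ by a factor of at most $\exp\beta$. At least $u$ positions lie within distance $u$ of $x$, and each has probability at least $\Pr(\pi(a)=x)/3$.

(e) Summing (1) over the internal orders of the top $x$ items and of the rest shows that the top set $A$ has probability proportional to $\prod_{c\in A}\phi^{\sigma(c)}$. Let $y_j$ be the $j$th elementary symmetric polynomial in the weights $\phi^{\sigma(c)}$, $c\ne a,b$. The covariance is a positive multiple of $y_{x-2}y_x-y_{x-1}^2$, which is nonpositive by Newton's inequalities.

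(f) By (1), the divergences in the two directions add up to $\frac\beta2\sum Es_{ab}$. Now apply (c). ∎

### Proof of Lemma 2

Choose a block of $t$ items containing $a$, $b$ and $\sigma^{-1}(i)$, with $t\to\infty$ and $\beta t^2\to0$. By Lemma 1(a), relabeling this block changes every probability by a factor $1+o(1)$. Let $\bar F(x)$ be the fraction of its items placed in positions at most $x$. Uniformly in $x$ and $y$,
$$E\bar F(x)=F_i(x)+o(1),\qquad E[\bar F(x)\bar F(y)]=\Pr(\pi(a)\le x,\pi(b)\le y)+o(1).$$
Lemma 1(e) gives $\operatorname{Var}\bar F(x)\le1/t$. The joint distribution function is therefore $F_i(x)F_i(y)+o(1)$. The claim follows because the jumps of $F_i$ are at most $3/u\to0$. ∎

### Proof of Lemma 3

Let $\sigma(a)=i$ and $\sigma(b)=i+1$. Lemma 1(b),(d) and Lemma 2 give
$$\mu_{i+1}-\mu_i=\rho\,E|\pi(b)-\pi(a)|\ge\frac{\rho u}3\,E|F_i(\pi(b))-F_i(\pi(a))|\ge\frac{\beta u}{20}$$
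for large $N$. Each displacement is bounded by $N$ and obeys the tail bound of Lemma 1(d), so its subexponential norm is at most $Cu$. By Bernstein's inequality, an average position is within $Cu(\sqrt{\lambda/n}+\lambda/n)$ of its mean, except with probability $2\exp(-\lambda)$. The nearest $\mu_j$ is then within twice this distance of the mean. Dividing by the spacing proves the first claim. For the second, take $\lambda=2\ln N$ and a union bound. ∎

### Proof of Theorem 1

The message has $O(N\varepsilon^{-2})$ entries, which gives the stated length. On the event of Lemma 3, Step 3 is correct, and every pair in Step 4 has both centroid positions within $3d$ of $i$. By transitivity, it suffices that $g_i$ orders correctly each adjacent pair within $3d$ of $i$, for every $i$. There are $O(N)$ such comparisons.

Fix one, with $\sigma(b)=\sigma(a)+1$. If $|x-i|\le qh$, then $|g_i(x)-F_i(x)|\le3h/u\le C\varepsilon$. Since $E|\pi(a)-i|\le Cu$ and $qh\ge u/\varepsilon$, Markov's inequality gives
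$$E|g_i(\pi(a))-F_i(\pi(a))|\le C\varepsilon,$$
and likewise for $b$.

Let $x_-<x_+$ be the two positions occupied by $a$ and $b$. Then
$$Y:=g_i(\pi(b))-g_i(\pi(a))=s_{ab}\,\big(g_i(x_+)-g_i(x_-)\big).$$
The two factors are independent by Lemma 1(b). Lemma 2 now yields
$$EY\ge\rho\,(1/3-C\varepsilon),\qquad EY^2\le1/6+C\varepsilon.$$
We have $|Y|\le1$ and $\rho\sim\beta/2\to0$. By Bernstein's inequality, the sum of $M$ copies of $Y$ is nonpositive with probability at most
$$\exp\big(-(1-C\varepsilon)M\beta^2/12\big)=N^{-(1-C\varepsilon)2\kappa/3+o(1)}.$$
This is $o(1/N)$ for small $\varepsilon$.

If $\beta N\to0$, the proof of Lemma 1(d) shows that $F_i(x)=x/N+o(1)$ uniformly. The same calculation then applies to the score $x/N$ and all $N-1$ adjacent pairs. ∎

### Proof of Theorem 2

On the event of Lemma 3, the comparisons made by $\tilde\sigma$ are correct, and the remaining pairs are within distance $4d$ in $\sigma$. By Lemma 1(c) and Hoeffding's inequality, some pair within distance $4d$ has a zero or wrongly signed tally with probability at most
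$$4dN\exp(-M\rho^2/2)=N^{1-\kappa+o(1)}\to0.$$

It remains to show that the server obtains these tallies when $L\le N^2$. Apply Lemma 3 with $n=m$ and $\lambda=4\ln N$, using $m\beta^2\ge8\ln N/L$. With probability $1-O(1/N)$, every $\tilde\sigma_\ell(a)$ is within $\Delta$ of $\sigma(a)$. Also $\Delta\ge d$ for large $N$.

Every client then keeps all pairs within distance $4d$ in $\sigma$, and keeps only pairs within distance $8\Delta$. The support assumed in Step 4 is therefore valid. It contains only pairs within distance $12\Delta$ in $\sigma$, so it has at most $12\Delta N$ elements. The Vandermonde system has a unique solution, and $p>2M$ determines the integer tallies. The length bound follows from $p=O(N^2+M)$. ∎

### Proof of Lemma 4

Put $\varepsilon=1-\kappa\eta_0$ and $x_J=n_J\beta^2$. Then $\sum_Jx_J=O(\ln N)$ and $\sum_Jx_J^{3/2}=o(\ln N)$. Fix $\sigma$ and a set $\mathcal E$ of pairs as in the hypothesis, each oriented as in $\sigma$. Expectations are under $P_\sigma$, and $\sigma^e$ is $\sigma$ with the pair $e$ exchanged.

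**Likelihood ratios.** By Lemma 1(a), the likelihood ratio of $\sigma^e$ to $\sigma$ is $W_{J,e}=\exp(-\sqrt{x_J}\,T_{J,e})$ for batch $J$. For its summary, it is
$$1+\xi_{J,e}=E[W_{J,e}\mid Z_J].$$
Dropping subscripts, $T-ET$ is $1$-subgaussian and $|ET|\le\sqrt x$. Hence
$$\|W-1\|_6\le C\sqrt x,\qquad\|W-1+\sqrt x(T-ET)\|_2\le Cx,\qquad EW^{-2}\le C.$$
Conditional Jensen gives $\|\xi\|_6\le C\sqrt x$, $E(1+\xi)^{-2}\le C$, and
$$\sum_JE\xi_{J,e}^2=M\beta^2\eta(\sigma,e)+o(\ln N)\le(8(1-\varepsilon)+o(1))\ln N.\tag{4}$$
Define the probability densities
$$\Lambda_e=\prod_J(1+\xi_{J,e}),\qquad H_e=\prod_J(1+\xi_{J,e}/2).$$

**Truncation.** Let $t=\varepsilon/4$ and $j\in\{0,1\}$. For $y>-1$, Taylor expansion gives
$$\frac{(1+y/2)^{1+t}}{(1+y)^{jt}}=1+\Big(\frac{1+t}2-jt\Big)y+\frac{t(1+t)}8y^2+O\Big(|y|^3+\frac{|y|^3}{1+y}\Big).$$
At $y=\xi_{J,e}$, the linear term has mean zero. The remainder has mean $O(x_J^{3/2})$ by Cauchy–Schwarz. Independence and (4) yield
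$$E[H_e^{1+t}\Lambda_e^{-jt}]\le N^{t(1+t)(1-\varepsilon)+o(1)}.$$
Let $A_e$ be the event $\max\{H_e,H_e/\Lambda_e\}\le N^{1-\varepsilon/2}$. By Markov's inequality, $E[H_e\mathbf 1_{A_e^c}]\le N^{-\varepsilon^2/16+o(1)}$. Thus
$$\bar H=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}H_e\mathbf 1_{A_e}$$
has mean $1-o(1)$.

**Second moment.** Let $V_{ee'}=\sum_JE[\xi_{J,e}\xi_{J,e'}]$. For fixed $J$, the $W_{J,e}$ are independent by Lemma 1(b). Conditional expectation decreases covariance matrices, so $V$ has operator norm $O(\ln N)$. Each row therefore has $O(\ln^4N)$ entries above $1/\ln N$.

For these entries, use $E[H_e\mathbf 1_{A_e}H_{e'}]\le N^{1-\varepsilon/2}$. For the others, use $E[H_eH_{e'}]\le\exp(V_{ee'}/4)\le1+o(1)$. It follows that $E\bar H^2\le1+o(1)$, and so $\bar H\to1$ in $L^2$.

**Conclusion.** Uniformly over the centroids considered,
$$P_\sigma(\hat\sigma=\sigma)\le E[\bar H\mathbf 1_{\hat\sigma=\sigma}]+o(1)\le\frac{N^{-\varepsilon/2}}c\sum_{e\in\mathcal E}P_{\sigma^e}(\hat\sigma=\sigma)+o(1).$$
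Average over $\sigma$, and use $\sum_\tau\sum_\sigma P_\tau(\hat\sigma=\sigma)=N!$. ∎

### Proof of Lemma 5

Fix $\Gamma\in[-1,1]^{\mathcal P}$ and $0\le\lambda\le1/2$. Consider one sample and one product $I'\times I''$. For $a\in I'$, set
$$\psi_a(x)=\frac1w\sum_{b\in I''}\Gamma_{ab}\,r(x,U_b).$$
Given $(U_b)_{b\in I''}$, the variables $\psi_a(U_a)$ are independent, centered and bounded by one. Using $\exp y\le1+y+y^2$ for $|y|\le1$, and then Jensen's inequality,
$$E\exp\Big(\lambda\sum_a\psi_a(U_a)\Big)\le E\exp\Big(\lambda^2\sum_a\int_0^1\psi_a(x)^2dx\Big)\le\sup_{a,x}E\exp\big(\lambda^2w\,\psi_a(x)^2\big).$$
For fixed $x$, the variable $\sqrt w\,\psi_a(x)$ is $1$-subgaussian by Hoeffding's lemma. The last expression is therefore at most $(1-2\lambda^2)^{-1/2}\le\exp(2\lambda^2)$.

Take $\lambda=\theta w/\sqrt n$ and multiply over the $n'v$ independent factors:
$$E\exp(\theta\langle\Gamma,R\rangle)\le\exp(2\theta^2|\mathcal P|).$$
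Now let $\Gamma_{ab}(z)=\operatorname{sgn}E[R_{ab}\mid Z=z]$. Then
$$\theta\,E\langle\Gamma(Z),R\rangle\le\ln\sum_zE\exp(\theta\langle\Gamma(z),R\rangle)\le B+2\theta^2|\mathcal P|.$$
The left side equals $\theta\sum_{\mathcal P}\|E[R_{ab}\mid Z]\|_1$. ∎

### Proof of Theorem 3

If $\kappa<1$, apply Lemma 4 with $\eta_0=1$, taking each ranking as its own batch and its own summary.

Now let $\kappa<3/2$ and $w_0=\min\{N,\sqrt L/\ln N\}$. Along any subsequence with $w_0\le\ln N$, we have $2^B=o(N!)$, so the protocol fails. We may therefore assume $w_0>\ln N$. Choose an integer $w=o(w_0)$ with $B=o(Nw)$. Since $m\beta^2=O(\ln N/L)$,
$$w=o(N),\qquad w^2=o(L),\qquad\delta:=16m\beta^2w^2=o(1/\ln N).\tag{5}$$
Put $\gamma=\delta+\sqrt{6\delta\ln N}$, which tends to zero.

Split the clients into coalitions of size $w^2$, with one smaller coalition left over. Give the server every coalition sum $S_J$, which can only help it. These sums are the summaries in Lemma 4, and $\max_Jn_J\beta^2\to0$ by (5). Fix a full coalition $J$, holding $n=mw^2$ rankings. All estimates below are uniform in $J$.

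**Step 1: Hiding an adjacent pair.** Cut the positions into consecutive intervals of length $2w$, ignoring the final remainder. Draw $\sigma$ uniformly. Independently draw a uniform pair of positions $(2i-1,2i)$ within these intervals, and let $e=(a,b)$ be the items that $\sigma$ places there.

In the interval containing this pair, draw a uniform position $x$ from the first half and a uniform position $y$ from the second half. Obtain $\tau$ from $\sigma$ by moving $a$ to $x$ and $b$ to $y$, preserving the order of the other items. Then $K(\sigma,\tau)\le4w$.

For fixed $(i,x,y)$, the map $\sigma\mapsto\tau$ is a bijection. Hence $\tau$ is independent of $(i,x,y)$. Let $\mathcal P(\tau)$ be the set of pairs that $\tau$ places in the first and second halves of a common interval. Given $\tau$, the pair $e$ is uniform on $\mathcal P(\tau)$, and $|\mathcal P(\tau)|\sim Nw/2$.

**Step 2: An experiment that depends only on $\tau$.** Let $\pi'\sim P_\tau$. The intervals define blocks of $\tau$, whose relative orders under $\pi'$ are independent. For each block, draw $2w$ independent uniform numbers and assign them to its items in the order given by $\pi'$. By Lemma 1(f), the resulting vector has divergence $O(\beta^2w^3)$ from the uniform law on $[0,1]^{2w}$.

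Marton's inequality couples this vector to a uniform one, changing $O(\beta w^2)$ coordinates in expectation. Doing so independently in each block couples $\pi'$ to independent uniform variables $U_c$. The probabilities
$$p_{ab}=\Pr\big(s_{ab}(\pi')\ne\operatorname{sgn}(U_b-U_a)\big)$$
then have average $O(\beta w)=o(1)$ over $\mathcal P(\tau)$.

Give each $\ell\in J$ a dataset $X'_\ell$ of $m$ such rankings, with coupled vectors $U^{\ell,j}$. Independently draw bits $\chi_\ell$ with $\Pr(\chi_\ell=1)=1-\gamma$. Define
$$S'=\sum_{\ell\in J}\chi_\ell f_\ell(X'_\ell),\qquad R_{ab}=n^{-1/2}\sum_{\ell\in J}\chi_\ell\sum_{j=1}^mr(U^{\ell,j}_a,U^{\ell,j}_b),$$
and let $q_{ab}=\|E[R_{ab}\mid S',\chi]\|_1$. Apply Lemma 5 conditionally on $\chi$, with $\theta\to0$ slowly. Since $B=o(Nw)$, the average of $q_{ab}$ over $\mathcal P(\tau)$ is $o(1)$. By Step 1, both $p_e$ and $q_e$ have mean $o(1)$ for the random pair $e$.

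**Step 3: Embedding this experiment in the true one.** Fix $(\sigma,\tau,e)$. Let $P=P_\sigma^{\otimes m}$ and $Q=P_\tau^{\otimes m}$. The variable $\lambda=\ln(P_\sigma/P_\tau)$ satisfies $|\lambda|\le4\beta w$ and $E_\tau\exp\lambda=1$. Hence $E_\tau\lambda\ge-E_\tau\lambda^2\ge-16\beta^2w^2$. By Hoeffding's inequality, $Q(\ln(P/Q)<-\gamma)\le N^{-3}$. Consequently,
$$\mathcal G=\{P\ge(1-\gamma)Q\}\quad\text{satisfies}\quad Q(\mathcal G^c)\le N^{-3}.$$

Draw independent datasets $X^\circ_\ell$ from the law proportional to $P-(1-\gamma)Q\mathbf 1_{\mathcal G}$. Set $X_\ell=X'_\ell$ if $\chi_\ell=1$ and $X'_\ell\in\mathcal G$, and set $X_\ell=X^\circ_\ell$ otherwise. The $X_\ell$ are independent with law $P$.

Use the same private randomness in all evaluations of a given $f_\ell$. With probability at least $1-1/N$,
$$S_J=S'+S^\circ,\qquad S^\circ=\sum_{\ell\in J}(1-\chi_\ell)f_\ell(X^\circ_\ell).$$
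Given $\chi$, the sum $S^\circ$ is independent of $(R_e,S')$. Since $\|R_e\|_2\le1$, every $g:G\to[-1,1]$ satisfies
$$E[R_e\,g(S_J)]\le E[R_e\,g(S'+S^\circ)]+2N^{-1/2}\le q_e+o(1).$$
Thus $\|E[R_e\mid S_J]\|_1\le q_e+o(1)$. Also $\|R_e\|_4\le C$, so interpolation between $L^1$ and $L^4$ gives
$$\|E[R_e\mid S_J]\|_2\le C(q_e+o(1))^{1/3}.\tag{6}$$

**Step 4: The rest of the tally.** For a dataset $X$, let $t_\sigma(X)=m^{-1/2}\sum_{\pi\in X}(s_{ab}(\pi)-E_\sigma s_{ab})$, and define $t_\tau$ similarly. By Lemma 1(a) and (5), $|t_\sigma-t_\tau|\le C\sqrt m\,\beta w=o(1)$.

The variables $t_\sigma(X_\ell)-\chi_\ell t_\tau(X'_\ell)$ are independent and centered, with bounded fourth moments. Each is $o(1)$ outside an event of probability at most $\gamma+N^{-3}$, so each has variance $o(1)$. Therefore
$$\bar T=\frac1w\sum_{\ell\in J}t_\sigma(X_\ell)\quad\text{and}\quad T'=\frac1w\sum_{\ell\in J}\chi_\ell t_\tau(X'_\ell)$$
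satisfy $\|\bar T-T'\|_2=o(1)$. Here $\bar T$ is the centered version of $T_{J,e}$.

The contributions of different rankings to $T'-R_e$ are centered and uncorrelated. By (2),
$$\|T'-R_e\|_2\le\|s_{ab}(\pi')-r(U_a,U_b)\|_2\le\sqrt{2/3}+2\sqrt{p_e}.$$
Together with (6), this gives
$$\sqrt{\eta_J(\sigma,e)}=\|E[\bar T\mid S_J]\|_2\le\sqrt{2/3}+2\sqrt{p_e}+C(q_e+o(1))^{1/3}+o(1).$$

**Step 5: Conclusion.** By Step 2 and $\eta_J\le1$, the mean of $(\eta_J(\sigma,e)-2/3)_+$ over the random $(\sigma,e)$ is $o(1)$. The leftover coalition holds $o(M)$ rankings, so the same is true for $\eta$.

Fix $\eta_0\in(2/3,1/\kappa)$. By Markov's inequality, all but an $o(1)$ fraction of centroids have at least $N/4$ disjoint adjacent pairs with $\eta(\sigma,e)\le\eta_0$. Lemma 4 completes the proof. ∎

### Proof of Theorem 4

Let $D=\binom N2$ and $\alpha=3/\kappa-2$, so that $(2+\alpha)/3=1/\kappa$ and $B^*\sim\frac\alpha2D\log_2L$. Vectors in $\mathbb R^D$ are indexed by pairs $a<b$, and $|\cdot|$ is the Euclidean norm.

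**Converse.** Put $\alpha_1=(1-\varepsilon)\alpha$. We first run the encoders on uniform rankings, generated as in (2) by vectors $U^{\ell,j}$. Write $U^\ell=(U^{\ell,j})_{j\le m}$. Append to the message of client $\ell$ the integer vector
$$\Big\lfloor Lm^{-1/2}\sum_j\big(U^{\ell,j}-\tfrac12\big)\Big\rfloor\in\mathbb Z^N.$$
Let $\tilde S_J\in G\times\mathbb Z^N$ be the sum of the enlarged messages over a coalition $J$. Let $h(k)$ be the average of $H(\tilde S_J)$, in nats, over coalitions of size $k$. Each appended coordinate of the total sum has second moment $O(L^3)$, and hence entropy $O(\ln L)$. Thus
$$h(L)\le(\alpha_1/2+o(1))D\ln L.$$

By independence and data processing,
$$0\le I(U^\ell;\tilde S_J)\le H(\tilde S_J)-H(\tilde S_{J\setminus\{\ell\}})\qquad(\ell\in J).$$
In particular, $h$ is nondecreasing. Since $\sum_{N^5\le k\le L/N^5}1/k\sim\ln L$, some $k$ in this range satisfies
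$$\operatorname*{avg}_{|J|=k}\ \sum_{\ell\in J}I(U^\ell;\tilde S_J)\le k\big(h(k)-h(k-1)\big)\le(\alpha_1/2+o(1))D.\tag{7}$$

Fix $J$ of this size. Let $R_\ell\in\mathbb R^D$ be $m^{-1/2}$ times the sum of the residual vectors of client $\ell$, and put $R=k^{-1/2}\sum_{\ell\in J}R_\ell$. A residual vector is centered, has covariance $I/3$ and has norm at most $N$. Therefore
$$\ln E\exp\langle\Gamma,R_\ell\rangle\le(1+o(1))|\Gamma|^2/6\qquad\text{whenever }|\Gamma|=o(1/N).$$

Let $g_e=E[R_e\mid\tilde S_J]$ if this is at most $\ln N$ in absolute value, and let $g_e=0$ otherwise. Then $E\langle g,R\rangle=E|g|^2$. Since $\|R_e\|_4\le C$, the truncation changes each second moment by $o(1)$. The vector $\Gamma=3g/\sqrt k$ has norm $o(1/N)$. Apply (3) to the conditional law of $U^\ell$ given $\tilde S_J$, average, and sum over $\ell$:
$$3E|g|^2\le\sum_{\ell\in J}I(U^\ell;\tilde S_J)+\big(\tfrac32+o(1)\big)E|g|^2.$$
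By (7), the average of $\|E[R_e\mid\tilde S_J]\|_2^2$ over $J$ and $e$ is at most $\alpha_1/3+o(1)$.

By (2), $T_{J,e}-R_e$ has variance $2/3$ and is orthogonal to $R_e$. The appended coordinates determine it to within $4\sqrt k/L=o(1)$. Hence
$$\eta^0_J(e):=\|E[T_{J,e}\mid S_J]\|_2^2\le\|E[T_{J,e}\mid\tilde S_J]\|_2^2=\frac23+\|E[R_e\mid\tilde S_J]\|_2^2+o(1).$$
Partition the clients at random into coalitions of size $k$, with one leftover coalition of $o(L)$ clients. Let $\eta^0=\sum_J(n_J/M)\eta^0_J$. For some partition,
$$\operatorname*{avg}_e\ \eta^0(e)\le(2+\alpha_1)/3+o(1).\tag{8}$$

We now return to Mallows samples. Since $n_J\beta^2=O(N^{-5}\ln N)$, Lemma 1(f) and Pinsker's inequality show that the data of a coalition are within $o(1)$ of uniform in total variation. For $e$ adjacent in $\sigma$, the variable $T=T_{J,e}$ has bounded fourth moment under both laws.

Fix $A>0$, and let $\psi(S_J)$ be $E_\sigma[T\mid S_J]$, set to zero where its absolute value exceeds $A$. Then
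$$\eta_J(\sigma,e)-C/A^2\le E_\sigma[2T\psi-\psi^2]=E_{\rm unif}[2T\psi-\psi^2]+o(1)\le\eta^0_J(e)+o(1).$$
As $A$ is arbitrary, $\eta(\sigma,e)\le\eta^0(e)+o(1)$ uniformly over adjacent pairs.

Choose $(2+\alpha_1)/3<\eta_1<\eta_0<1/\kappa$. By (8) and Markov's inequality, a fixed positive fraction of all pairs have $\eta^0(e)\le\eta_1$. For uniform $\sigma$, the item pairs at two disjoint pairs of positions are independent up to total variation $O(1/N)$. By Chebyshev's inequality, with probability $1-o(1)$, linearly many of the pairs at positions $(2i-1,2i)$ have $\eta^0(e)\le\eta_1$. Lemma 4 shows that the protocol fails.

**Achievability.** Now choose $\alpha<\alpha_1<\alpha_2<\min\{1,(1+\varepsilon)\alpha\}$. Define $(\nabla y)_{ab}=y_b-y_a$ for $y\in\mathbb R^N$. The matrix $\nabla\nabla^\top$ is $N$ times the orthogonal projection onto the range $\mathcal V_0$ of $\nabla$. By (2), the vector $s=(s_{ab})$ of a uniform ranking has covariance
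$$\Sigma=\tfrac13(I+\nabla\nabla^\top).$$

For $\sigma\ne\tau$, put $x=s(\sigma)-s(\tau)$ and $K=K(\sigma,\tau)$. Then $|x|^2=4K$ and $\nabla^\top x=2(\sigma-\tau)$. Since $|\sigma|=|\tau|$,
$$|\nabla^\top x|^2=4|\sigma-\tau|^2=4\langle\nabla\sigma,x\rangle=8\sum_{\{a,b\}\text{ discordant}}|\sigma(a)-\sigma(b)|\ge8K.$$

Let $\mathcal V_1$ be a uniformly random subspace of $\mathcal V_0^\perp$ of dimension $\lceil\alpha_2D\rceil$. By [17, Lemma 2.2], projection onto $\mathcal V_1$ retains at least a fraction $\alpha_1$ of the squared length of a fixed vector in $\mathcal V_0^\perp$, except with probability $\exp(-\Omega(N^2))$. There are at most $(N!)^2$ vectors $x$. We can therefore fix $\mathcal V_1$ so that the projection $\Pi$ onto $\mathcal V_0\oplus\mathcal V_1$ satisfies $|\Pi x|^2\ge\alpha_1|x|^2$ for all of them. As $\Pi$ commutes with $\Sigma$,
$$|\Pi\Sigma^{1/2}x|^2=\tfrac13\big(|\Pi x|^2+|\nabla^\top x|^2\big)\ge4\eta_1K,\qquad\eta_1:=\frac{2+\alpha_1}3>\frac1\kappa.\tag{9}$$

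Set $z(\pi)=\Pi\Sigma^{-1/2}s(\pi)$. It has norm at most $2N$, and covariance $\Pi$ under the uniform law. Here $\beta=O(\sqrt{\ln N/L})$ is smaller than every negative power of $N$. By (1), the density of $P_\sigma$ relative to the uniform law is $1+\frac\beta2\langle s(\sigma),s\rangle+O(\beta^2N^4)$. Thus $z$ has variance at most $1+o(1)$ in every unit direction, and
$$\nu_\sigma:=E_\sigma z=\tfrac\beta2\,\Pi\Sigma^{1/2}s(\sigma)+o(\beta).$$
By (9), $|\nu_\sigma-\nu_\tau|\ge(1-o(1))\beta\sqrt{\eta_1K}$.

Each client writes $N^2m^{-1/2}\sum_{\pi\in X_\ell}z(\pi)$ in a fixed orthonormal basis of $\mathcal V_0\oplus\mathcal V_1$. It rounds the coordinates to neighboring integers, independently and without bias, and sends them modulo $\lceil5N^4\sqrt L\rceil$. The length is $(\alpha_2/2+o(1))D\log_2L\le(1+\varepsilon)B^*$.

Let $\bar z$ be the average of $z$ over all rankings. The unrounded total is $N^2\sqrt{LM}\,\bar z$, and $M\,E|\bar z|^2=O(N^3\ln N)$. The total rounding error has mean square at most $LD$. With probability $1-o(1)$, the unrounded total therefore has norm at most $N^4\sqrt L$, and the rounding error has norm at most $N^2\sqrt L$. The server then recovers the integer total, and hence $\bar z$ to within $M^{-1/2}=o(\beta)$.

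The server returns the ranking whose mean $\nu_\tau$ is closest to this estimate. Returning a given $\tau\ne\sigma$ requires $\bar z-\nu_\sigma$ to have a component of at least $(\frac12-o(1))\beta\sqrt{\eta_1K}$ in the direction of $\nu_\tau-\nu_\sigma$. By Bernstein's inequality, this has probability at most
$$\exp\big(-(1-o(1))M\beta^2\eta_1K/8\big)=N^{-(\kappa\eta_1-o(1))K},$$
uniformly in $\sigma$ and $\tau$. At most $N^K$ rankings lie at distance $K$ from $\sigma$. Since $\kappa\eta_1>1$, the sum of these bounds over all $\tau\ne\sigma$ tends to zero. ∎
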